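# How Many Feature Fetches Can Be Skipped? Limit Classifiers and Exact Budgets for Feature-partitioned Linear GCNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In feature-partitioned *Graph Neural Network* (GNN) training, workers can skip a feature fetch and train on their own zero-padded columns. Du et al. gave a skipping plan that preserves convergence to a stationary point. We determine how far skipping can be pushed before it changes the classifier that is learned. We consider linear graph convolutional networks with binary logistic loss, separable data, full-batch gradients and a constant step size, as the number of iterations $T$ tends to infinity. For every such dataset we compute the limit of the rescaled weights under $c\log T$ skips and under regularly spaced skips at any polynomial rate. For almost every dataset with fewer support vectors than features, we obtain a dichotomy over all schedules. If some worker's share of the full-fetch classifier misclassifies a training node, that classifier is preserved if and only if $o(\log T)$ fetches are skipped. Otherwise, unless never fetching already preserves it, the budget is $T^{\alpha^*+o(1)}$ for an explicit $\alpha^*\le 1/K$, where $K$ is the number of workers. In an example, $O(\log T)$ skips raise the test error from $0$ to $1/2$ while the training loss still decays as $T^{-1+o(1)}$.**

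## I. Introduction

Node features often occupy more memory than the graph they describe. Feature-only partition [1], [2] therefore replicates the graph on $K$ workers and gives each worker one block of feature columns. Its main cost is fetching the other blocks in every iteration.

Du et al. [1] proposed to omit some of these fetches. In a skipped iteration, each worker replaces its missing columns by zeros, and the resulting gradients are averaged. They bounded the bias of this update and derived a plan under which training still approaches a stationary point.

With full-batch gradients their plan skips only a bounded number of fetches, although stationarity tolerates any $o(T)$ skips (Sec. II-B). This seems to leave much room for improvement. However, on separable data the gradient vanishes along every separating direction, so stationarity does not say which classifier is learned. We ask: ***how many fetches can be skipped without changing the classifier, and what is learned when more are skipped?***

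Our contributions are as follows. Unless stated otherwise, they concern linear GCNs under Assumption 1 below, as $T\to\infty$.

▷ We compute the limit of $w_T/\log T$. With $c\log T$ skips, placed arbitrarily, it solves a penalized margin problem (Theorem 2). With more skips, regularly spaced, it solves a linear program with an explicit tie-breaking rule (Theorem 3). If every block separates the data, $T^{1/K}$ regular skips yield the same classifier as never fetching (Corollary 5).

▷ We prove lower bounds on fetching that hold for every schedule. The logarithmic skipping budget is determined with its exact constant, and this ceiling also holds with mini-batches (Theorem 6). The polynomial budget is determined with its exact exponent (Corollary 9). We also give ceilings for deep homogeneous GNNs whose weights diverge and converge in direction (Theorem 8).

▷ We construct a distribution on which logarithmically many skips turn a perfect classifier into a coin flip, with no change in the decay exponent of the training loss (Theorem 10).

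## II. Motivations and Related Works

### A. Training with Periodic Feature Fetching

A linear GCN [3] scores node $v$ by $\langle w,(P^LX)_v\rangle$, where $P$ is the propagation matrix and $X$ has $d$ columns. For the $N$ training nodes, with labels $y_v\in\{\pm1\}$, put $z_v=y_v(P^LX)_v$. The columns are split into $K$ nonempty blocks. Let $z_v^k$ be $z_v$ with all coordinates outside block $k$ set to zero. Propagation commutes with zeroing columns, so $z_v^k$ is what worker $k$ computes without fetching.

With $\ell(s)=\log(1+e^{-s})$, define

$$\mathcal L(w)=\frac1N\sum_v\ell(\langle w,z_v\rangle),\qquad \tilde{\mathcal L}(w)=\frac1{NK}\sum_{v,k}\ell(\langle w,z_v^k\rangle).$$

The full-batch versions of updates (3) and (4) of [1] are

$$w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)\ \ \text{(a fetch)},\qquad w_{t+1}=w_t-\eta\nabla\tilde{\mathcal L}(w_t)\ \ \text{(a skip)}.$$

A *schedule* is an infinite sequence of fetches and skips. We write $S(T)$ for the number of skips before iteration $T$, and $m(w)=\min_v\langle w,z_v\rangle$ for the margin.

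**Assumption 1.** *We have $\|z_v\|\le1$, the set $C=\{u:m(u)\ge1\}$ is nonempty, and $0<\eta\le4$. Gradients are full-batch and $w_1$ is arbitrary.*

Both losses are then $L_f$-smooth with $L_f=1/4$, so the step size condition is the condition $\eta\le1/L_f$ of [1].

Let $\hat w$ be the minimum-norm point of $C$. The nodes with $\langle\hat w,z_v\rangle=1$ are the *support vectors*. Fetching in every iteration gives $w_T/\log T\to\hat w$ [4]. We call a run **faithful** if $\|w_T\|\to\infty$ and $w_T/\|w_T\|\to\hat w/\|\hat w\|$.

### B. What Stationarity Leaves Open

Let $\sigma_{bias}>0$ bound $\|\nabla\mathcal L-\nabla\tilde{\mathcal L}\|^2$ along the run. By smoothness, a fetch lowers $\mathcal L$ by at least $\eta(1-\eta L_f/2)\|\nabla\mathcal L\|^2$. A skip lowers it by at least $\frac\eta2(\|\nabla\mathcal L\|^2-\sigma_{bias})$.

**Problem 1: The existing plan stops skipping.** Theorem 4 of [1] allows $(1-\eta L_f)\|\nabla\mathcal L\|^2/\sigma_{bias}$ skips after a fetch. The fetch and its skips together lower $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. Hence at most $2\mathcal L(w_1)/(\eta\sigma_{bias})$ fetches are ever skipped.

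**Problem 2: The criterion accepts far more.** The same inequalities bound the average of $\|\nabla\mathcal L(w_t)\|^2$ by $O(1/T)+\sigma_{bias}S(T)/T$. Every schedule with $S(T)=o(T)$ passes this test, whatever classifier it produces.

### C. Implicit Bias of Gradient Descent

Convergence to the maximum-margin direction is due to Soudry et al. [4]. It has been extended to nonseparable data [5], to stochastic gradients [6] and to homogeneous networks [7]. Fixed positive importance weights do not change the limit [8], [9], whereas rescaling logits produces unequal margins [10].

The closest work concerns continual learning. Evron et al. [11] train each task to convergence. Jung, Cho and Yun [12] show that cycling through jointly separable tasks leads to the joint maximum-margin direction. The fixed-period case of our Corollary 5, with all blocks separating, is an instance of their phenomenon. In our setting one task may occur with vanishing frequency and may conflict with the other. To our knowledge, the resulting limits and budgets are new.

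We borrow several ideas. Comparing iterates with a point of norm $\Theta(\log t)$ follows [5]. Slowly vanishing perturbations are known to induce hierarchical minimization [13]. Our tie-breaking rule is a truncated form of the nucleolus [14], whose analogue governs exponential penalties in linear programming [15]. The last claim of Theorem 2 is an instance of exact regularization [16].

## III. Impact of Skipped Fetches

We call $\langle u,z_v^k\rangle$ a *local margin*. The effect of skipping is governed by the average violation of the local margins,

$$\Phi(u)=\frac1{NK}\sum_{v,k}\big(-\langle u,z_v^k\rangle\big)_+ .$$

This function is convex, piecewise linear, positively homogeneous and 1-Lipschitz, and $\Phi\le\tilde{\mathcal L}\le\Phi+1$.

Write $\psi=-\ell'$. Both $\ell(s)$ and $\psi(s)$ lie between $\frac12\min(1,e^{-s})$ and $e^{-s}$. Every step has length at most $\eta$. We use Hoffman's bound [17]: the distance from a point to a nonempty polyhedron is at most a constant $\kappa$ times its largest constraint violation, where $\kappa$ depends only on the constraint matrix.

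Let $h_t$ be convex and $(1/\eta)$-smooth, and let $x_{t+1}=x_t-\eta\nabla h_t(x_t)$. Convexity and the descent inequality $h_t(x_{t+1})\le h_t(x_t)-\frac\eta2\|\nabla h_t(x_t)\|^2$ give, for every $p$,

$$\|x_{t+1}-p\|^2\le\|x_t-p\|^2+2\eta\big(h_t(p)-h_t(x_{t+1})\big).\tag{1}$$

Put $E_t=p\log t-x_t$ and $\delta_t=\log(1+1/t)$. Applying (1) at the point $p\log t$ and expanding the square gives

$$\|E_{t+1}\|^2\le\|E_t\|^2+2\eta\big(h_t(p\log t)-h_t(x_{t+1})\big)+2\delta_t\langle E_{t+1},p\rangle.\tag{2}$$

**Lemma 1** (Movement)**.** *If iterations $t,\dots,t'-1$ contain at most $g\ge1$ fetches and $\sigma$ skips, then*

$$\|w_{t'}-w_t\|\le2\|\hat w\|\big(\log g-m(w_t)\big)_++\sqrt{2\eta}+\eta\sigma .$$

*Proof.* Let $p=w_t+(\log g-m(w_t))_+\hat w$, so that $\mathcal L(p)\le1/g$. By (1), a fetch adds at most $2\eta/g$ to the squared distance from $p$. A skip adds at most $\eta$ to the distance. Induction gives $\|w_{t'}-p\|\le(\|w_t-p\|^2+2\eta)^{1/2}+\eta\sigma$, and the claim follows. □

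### A. The Case of Logarithmically Many Skips

**Theorem 2** (Logarithmic Regime)**.** *Under Assumption 1, if $S(T)/\log T\to c\in[0,\infty)$, then*

$$\frac{w_T}{\log T}\to u_c:=\arg\min_{u\in C}\ \tfrac12\|u\|^2+\eta c\,\Phi(u).$$

*There is a finite $c_1$ such that, for all $c\ge c_1$, $u_c$ is the minimum-norm point of $F_0:=\arg\min_C\Phi$.*

*Proof.* Lemma 1 gives $\|w_T\|=O(\log T)$. Since $\|\nabla\mathcal L\|\le\langle-\nabla\mathcal L,\hat w\rangle$, the fetches have total length at most $\langle w_T-w_1,\hat w\rangle+\eta\|\hat w\|S(T)$. The whole path therefore has length $O(\log T)$.

Next we show that the iterates are asymptotically feasible. The interval $[T/2,T)$ contains $o(\log T)$ skips, so it contains a run of at least $T/\log T$ consecutive fetches. Sum (1) over this run with $p=\hat w\log T$. As $\mathcal L$ decreases along the run, its final iterate has loss $O(\log^3T/T)$, and hence margin at least $\log T-O(\log\log T)$. By Lemma 1 with $g=T$, the point $w_T$ is within $o(\log T)$ of that iterate. Thus

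$$\operatorname{dist}(w_T/\log T,\,C)\to0.\tag{3}$$

By optimality of $u_c$, there is $\xi\in\partial\Phi(u_c)$ such that $\langle u_c+\eta c\xi,u-u_c\rangle\ge0$ for all $u\in C$. Homogeneity gives $\Phi(u_c)=\langle\xi,u_c\rangle$ and $\Phi\ge\langle\xi,\cdot\rangle$.

Apply (2) with $x_t=w_t$ and $p=(1+\varepsilon)u_c$, where $0<\varepsilon\le1$. On a fetch, $\mathcal L(p\log t)\le t^{-1-\varepsilon}$, which is summable. On a skip, $\tilde{\mathcal L}(p\log t)-\tilde{\mathcal L}(w_{t+1})\le\langle\xi,E_{t+1}\rangle+1$. Writing $R_t=S(t)-c\log t=o(\log t)$, we obtain

$$\|E_T\|^2\le O(\log T)+2\sum_{t<T}\delta_t\langle E_{t+1},p+\eta c\xi\rangle+2\eta\sum_{t<T}\langle E_{t+1},\xi\rangle(R_{t+1}-R_t).$$

The last sum is $o(\log^2T)$ by summation by parts, because $E_t$ has total variation $O(\log T)$. By (3) and the optimality condition,

$$\langle E_t,p+\eta c\xi\rangle\le(B\varepsilon+o(1))\log t,$$

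with $B$ independent of $\varepsilon$. Hence $\limsup\|E_T\|^2/\log^2T\le2B\varepsilon$. Letting $\varepsilon\to0$ proves convergence.

Finally, let $u^\circ$ be the minimum-norm point of $F_0$. For $u\in C$, Hoffman's bound gives

$$\tfrac12\|u\|^2-\tfrac12\|u^\circ\|^2\ge\langle u^\circ,u-u^\circ\rangle\ge-\|u^\circ\|\operatorname{dist}(u,F_0)\ge-\kappa\|u^\circ\|\big(\Phi(u)-\Phi(u^\circ)\big).$$

So $c_1=\kappa\|u^\circ\|/\eta$ suffices. □

**Discussion.** The weights grow only like $\log T$, so logarithmically many biased steps act at leading order. Beyond $c_1\log T$ skips, training minimizes $\Phi$ first and uses the norm only to break ties.

### B. The Case of More Frequent Skips

With more skips their placement matters, since a long burst can undo earlier training. We therefore consider schedules made of cycles. Cycle $j$ starts at iteration $t_j$ and consists of $g_j\ge1$ fetches followed by $\tau_j$ skips, where $1\le\tau_j\le\bar\tau$ for a constant $\bar\tau$. The schedule is **regular with exponent $\alpha\in[0,1]$** if

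$$g_j/t_j\to0\qquad\text{and}\qquad\log g_j/\log t_j\to1-\alpha .$$

Put $s_j=\log t_j$ and $\Delta_j=s_{j+1}-s_j$. Then $\Delta_j\to0$ and $\Delta_j=e^{-(\alpha+o(1))s_j}$. Consequently $S(T)/\log T\to\infty$ and $S(T)=T^{\alpha+o(1)}$. The fixed-period schedules of [1] have $g_j=1$ and $\alpha=1$.

The limit $\bar u_\alpha$ is constructed in three stages.

*1) A linear program.* Let $F_\alpha$ be the set of minimizers of $\Phi$ subject to $m(u)\ge1-\alpha$, and let $\Phi_\alpha$ be the minimum. The convex summands of $\Phi$ have a constant sum on $F_\alpha$, so each is affine there. Hence there are signs $\sigma_{vk}\in\{\pm1\}$ with $\sigma_{vk}\langle u,z_v^k\rangle\ge0$ on $F_\alpha$.

Define a *fetch term* $(a_i,r_i)=(z_v,1)$ for each $v$, and a *skip term* $(a_i,r_i)=(\sigma_{vk}z_v^k,\alpha)$ for each $(v,k)$. The *excess* of term $i$ is $e_i(u)=r_i-\langle u,a_i\rangle$.

*2) Tie-breaking.* Let $A_0$ be the affine hull of $F_\alpha$. Given $A_n$, let $I_n$ be the set of terms whose excess is not constant on $A_n$. With $\max\emptyset=-\infty$, set

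$$\theta_n=\inf_{u\in A_n}\max_{i\in I_n}e_i(u),\qquad Q_n=\{u\in A_n:\ e_i(u)\le(\theta_n)_+\text{ for all }i\in I_n\}.$$

The polyhedron $Q_n$ is nonempty. If $\theta_n\ge0$, let $A_{n+1}$ be its affine hull and repeat. The dimension drops, because a point interior to $Q_n$ in $A_n$ would have all these excesses strictly below $\theta_n$.

*3) Minimum norm.* When $\theta_n<0$, stop and let $\bar u_\alpha$ be the minimum-norm point of $Q_n$.

**Theorem 3** (Regular Schedules)**.** *Under Assumption 1, every regular schedule with exponent $\alpha$ satisfies $w_T/\log T\to\bar u_\alpha$.*

The proof applies the following lemma repeatedly.

**Lemma 4** (Tracking)**.** *Let $Q$ be a nonempty closed convex set, let $x^{(j)}$ be points, and put $d_j=\operatorname{dist}(x^{(j)},s_jQ)$. Suppose that*

$$\|x^{(j+1)}-p\|^2\le\|x^{(j)}-p\|^2-G_j\quad\text{for all }p\in s_{j+1}Q$$

*for all large $j$. Let $\varepsilon>0$, and suppose that $G_j/(\Delta_jd_{j+1})\to\infty$ along the indices with $d_{j+1}>\varepsilon s_{j+1}$. Then $\limsup d_j/s_j\le\varepsilon$.*

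*Proof.* Fix $q\in Q$. Convexity gives $s_jQ+\Delta_jq\subseteq s_{j+1}Q$, so $d_{j+1}^2+G_j\le(d_j+\Delta_j\|q\|)^2$. For large $j$ with $d_{j+1}>\varepsilon s_{j+1}$, the left side is at least $(d_{j+1}+\Delta_j\|q\|)^2$. Thus $d_{j+1}\le\max(d_j,\varepsilon s_{j+1})$ for all large $j$. □

*Proof of Theorem 3.* When discussing cycle $j$ we write $s=s_{j+1}$ and $w=w_{t_{j+1}}$.

**Step 1: $w_t/\log t$ approaches $F_\alpha$.** Take $Q=F_\alpha+\varepsilon\hat w$ for a small $\varepsilon>0$, and $x^{(j)}=w_{t_j}$. For large $j$, every $p\in sQ$ satisfies

$$g_j\mathcal L(p)\le1,\qquad\tilde{\mathcal L}(p)\le s\Phi_\alpha+\varepsilon\|\hat w\|s+1 .$$

Let $w'$ be the iterate after the last fetch of the cycle, so that $\|w'-w\|\le\eta\bar\tau$. Each loss decreases during its own run of steps. Summing (1) over the cycle therefore allows

$$\frac{G_j}{2\eta}=g_j\mathcal L(w')+\tau_j\big(\Phi(w)-s\Phi_\alpha\big)-\bar\tau(\varepsilon\|\hat w\|s+1)-1.\tag{4}$$

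Suppose first that $\alpha<1$ and $\varepsilon<1-\alpha$. Let $b=((1-\alpha)s-m(w))_+$. The point $w+b\hat w$ has margin at least $(1-\alpha)s$, so $\Phi(w)-s\Phi_\alpha\ge-\|\hat w\|b$. Hoffman's bound then gives

$$\operatorname{dist}(w,sF_\alpha)\le\kappa\big[\Phi(w)-s\Phi_\alpha+(1+\|\hat w\|)b\big].\tag{5}$$

The tangent to $\ell$ at $m_0=(1-\alpha-\varepsilon)s+\eta\bar\tau$ gives $\mathcal L(w')\ge\psi(m_0)(b-\varepsilon s)_+/N$. Since $g_j\psi(m_0)\to\infty$, for large $j$ we have

$$g_j\mathcal L(w')\ge\bar\tau(1+\|\hat w\|)(b-\varepsilon s).$$

Combining this with (4) and (5) yields

$$G_j/(2\eta)\ge d_{j+1}/\kappa-B\varepsilon s,\tag{6}$$

with $B$ independent of $\varepsilon$. If $\alpha=1$, then $F_1=\{\Phi=0\}$ and $\operatorname{dist}(w,F_1)\le\kappa\Phi(w)$, so (6) follows directly from (4).

By (6), $G_j\ge\eta d_{j+1}/\kappa$ whenever $d_{j+1}>2\kappa B\varepsilon s$. As $\Delta_j\to0$, Lemma 4 applies. Letting $\varepsilon\to0$ gives $\operatorname{dist}(w_{t_j}/s_j,F_\alpha)\to0$.

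In particular $m(w_{t_j})\ge\log g_j-o(s)$, so by Lemma 1 the iterates move by $o(s)$ within cycle $j$. The convergence thus holds along all $t$. Since $\langle u,a_i\rangle\ge0$ on $F_\alpha$, we also have

$$\langle w_t,a_i\rangle\ge-o(\log t)\quad\text{for every term }i.\tag{7}$$

**Step 2: if $w_t/\log t$ approaches $A_n$, it approaches $Q_n$.** Write $A_n=u_\perp+V$, where $V$ is a subspace and $u_\perp\perp V$. Let $x_t$ be the projection of $w_t$ onto $V$, so that $w_t-x_t=(u_\perp+o(1))\log t$.

The identity $\ell(a)=\ell(-a)-a$ shows that

$$\tilde{\mathcal L}(u)=\frac1{NK}\sum_{\text{skip terms }i}\ell(\langle u,a_i\rangle)+\langle\xi,u\rangle,\qquad\xi=-\frac1{NK}\sum_{\sigma_{vk}=-1}z_v^k .$$

On $F_\alpha$ we have $\langle\xi,u\rangle=\Phi_\alpha$, so $\xi\perp V$. Also $a_i\perp V$ for $i\notin I_n$. It follows that $x_{t+1}=x_t-\eta\nabla h_t(x_t)$ exactly, where

$$h_t(x)=\nu_t\sum_i\ell\big(\langle x+w_t-x_t,a_i\rangle\big),\qquad x\in V .$$

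On a fetch, the sum runs over the fetch terms in $I_n$ and $\nu_t=1/N$. On a skip, it runs over the skip terms in $I_n$ and $\nu_t=1/(NK)$. Each $h_t$ is convex and $\frac14$-smooth. Term $i$ is used $e^{(r_i-\alpha+o(1))s}$ times in cycle $j$.

If $I_n$ is empty, then $Q_n=A_n$ and there is nothing to prove. Otherwise take $Q=Q_n-u_\perp$, $x^{(j)}=x_{t_j}$ and $\theta=(\theta_n)_+$. Uniformly over $p\in sQ$,

$$\sum_{t\in\text{cycle }j}h_t(p)\le e^{(\theta-\alpha+o(1))s}.$$

Let $\beta=\max_{i\in I_n}e_i(u_\perp+x_{t_{j+1}}/s)$. By (7) and the $o(s)$ movement within the cycle, $\beta\le1+o(1)$ and

$$\sum_{t\in\text{cycle }j}h_t(x_{t+1})\ge e^{(\beta-\alpha-o(1))s}.$$

Hoffman's bound gives $d_{j+1}\le\kappa s(\beta-\theta)_+=O(s)$. If $d_{j+1}>\varepsilon s$, then $\beta\ge\theta+\varepsilon/\kappa$, and summing (1) gives a gain $G_j\ge e^{(\varepsilon/\kappa-\alpha-o(1))s}$. This dominates $\Delta_jd_{j+1}\le e^{(-\alpha+o(1))s}$. Lemma 4 applies for every $\varepsilon>0$, which proves the claim.

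**Step 3: the norm is minimized.** By induction, $w_t/\log t$ approaches the final $Q_n$, for which $\theta_n<0$. Keep the notation of Step 2, and let $x^*=\bar u_\alpha-u_\perp$. This is the minimum-norm point of $Q_n-u_\perp$, so

$$\langle x_t,x^*\rangle\ge(\|x^*\|^2-o(1))\log t .$$

Fix $0<\varepsilon\le1$. As $\theta_n<0$, we can choose $p\in V$ with $\|p-x^*\|\le\varepsilon$ and $e_i(u_\perp+p)<0$ for all $i\in I_n$. For some $\varepsilon'>0$ and all large $j$, cycle $j$ contributes at most $\Delta_je^{-\varepsilon's_j}$ to $\sum_th_t(p\log t)$. This series therefore converges.

The induction in Lemma 1 now gives $\|E_t\|\le\|p\|\log t+O(1)$. Hence

$$\langle E_t,p\rangle\le\langle E_t,x^*\rangle+\varepsilon\|E_t\|\le(B\varepsilon+o(1))\log t,$$

with $B$ independent of $\varepsilon$. Summing (2) gives $\limsup\|E_T\|^2/\log^2T\le2B\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □

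The construction simplifies in two main cases. First, if $F_0$ is a single point $u^\circ$, then $\bar u_\alpha=(1-\alpha)u^\circ$ for every $\alpha<1$. The classifier is then the same from $c_1\log T$ skips up to any sublinear power of $T$.

For the second case, call block $k$ *separating* if some $u$ makes all its local margins positive. Call it *inseparable* if its local margins are all nonnegative only when they are all zero. In general position every block is of one of these two types, because the vectors on a weakly separating hyperplane are linearly independent and the hyperplane can be perturbed.

Let $J$ be the set of separating blocks. Let $\tilde u$ concatenate their individual maximum-margin vectors, normalized to margin 1, with zeros on the other blocks.

**Corollary 5** (Mixed Margins)**.** *Under Assumption 1, suppose that $J\ne\emptyset$ and that the other blocks are inseparable. Then $\bar u_\alpha$ vanishes outside $J$ and solves*

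$$\min\|u\|\quad\text{subject to}\quad\langle u,z_v\rangle\ge1,\quad\langle u,z_v^k\rangle\ge\alpha\quad\text{for all }v\text{ and }k\in J,$$

*over vectors supported on $J$. Never fetching gives $w_T/\log T\to\tilde u$. If $\alpha\ge1/|J|$, then $\bar u_\alpha=\alpha\tilde u$.*

*Proof.* Here $\Phi_\alpha=0$, and $A_0$ is the subspace on which the local margins outside $J$ vanish. The set $I_0$ consists of all fetch terms and the skip terms with $k\in J$. Scaling up $\tilde u$ shows that $\theta_0=-\infty$, which gives the displayed problem. If $\alpha|J|\ge1$, the local constraints imply the others and the problem splits by blocks.

Without fetching, each block runs gradient descent on its own loss with step size $\eta/K$. Theorem 2 with no skips gives the limit on a separating block. On an inseparable block the loss attains its minimum, so (1) keeps the weights bounded. □

**Remark 1.** When every block separates, $T^{1/K}$ regular skips cancel the effect of all the other fetches on the limit classifier. The skips drive each local margin to at least $\frac1K\log T$, and these add up to the margin $\log T$ that the fetches would have enforced.

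## IV. Feature Skipping Budget

We now drop all assumptions on the schedule and ask how large $S(T)$ can be in a faithful run.

### A. The Logarithmic Budget

Call a direction $\delta$ *feasible* if $\langle\delta,z_v\rangle\ge0$ for every support vector. Optimality of $\hat w$ gives $\langle\hat w,\delta\rangle\ge0$ for such $\delta$. With $\Phi'$ the directional derivative and $\inf\emptyset=\infty$, define

$$c^*=\inf\left\{\frac{\langle\hat w,\delta\rangle}{\eta\,|\Phi'(\hat w;\delta)|}:\ \delta\text{ feasible},\ \Phi'(\hat w;\delta)<0\right\}.$$

Thus $c^*$ is finite exactly when $\hat w\notin F_0$.

**Theorem 6** (Exact Logarithmic Budget)**.** *Under Assumption 1:*

*(a) A schedule with $S(T)/\log T\to c<\infty$ is faithful if and only if $c\le c^*$.*

*(b) Every faithful run has $\limsup S(T)/\log T\le c^*$.*

*Part (b) also holds almost surely on the event of faithfulness when workers draw fresh uniform mini-batches and each decision to skip depends arbitrarily on the past.*

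*Proof.* (a) We have $u_c=\hat w$ exactly when $\langle\hat w,\delta\rangle+\eta c\,\Phi'(\hat w;\delta)\ge0$ for all feasible $\delta$, that is, when $c\le c^*$. No other multiple of $\hat w$ can equal $u_c$, since the objective increases along that ray. Now apply Theorem 2.

(b) We treat mini-batches, which include the full-batch case. Assume $c^*<\infty$ and fix a feasible $\delta$ with $\Phi'(\hat w;\delta)<0$. This forces $\Phi(\hat w)>0$. On a faithful run, $w_t=\lambda_t(\hat w+o(1))$, where $\lambda_t=\langle w_t,\hat w\rangle/\|\hat w\|^2\to\infty$. Write

$$w_T=w_1+\sum_vH_v(T)z_v-\eta\sum_{\text{skips }t<T}\nabla\tilde{\mathcal L}(w_t)+M_T .\tag{8}$$

Here $H_v\ge0$ accumulates the coefficient of $z_v$ over the fetches, and $M_T$ is the sampling error of the skips.

A martingale with bounded increments and predictable variation $V_T$ is almost surely $o(V_T)+O(1)$ [18, Ch. 12]. Hence $\max_{t\le T}\|M_t\|=o(S(T))+O(1)$. The increments of $H_v$ lie in $[0,\eta]$, so their conditional variance is at most $\eta$ times their conditional mean. Therefore

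$$H_v(T)=(1+o(1))\frac\eta N\sum_{\text{fetches }t<T}\psi(\langle w_t,z_v\rangle)+O(1).$$

The weight $\psi(\langle w_t,z_v^k\rangle)$ tends to 1 if $\langle\hat w,z_v^k\rangle<0$, and to 0 if $\langle\hat w,z_v^k\rangle>0$. It always lies in $[0,1]$. Thus

$$\langle\nabla\tilde{\mathcal L}(w_t),\delta\rangle\le\Phi'(\hat w;\delta)+o(1),\qquad\langle\nabla\tilde{\mathcal L}(w_t),\hat w\rangle\to\Phi(\hat w)>0.\tag{9}$$

Pairing (8) with $\hat w$ gives $\sum_vH_v(T)=O(\lambda_T+S(T))$. For a node that is not a support vector, $\psi(\langle w_t,z_v\rangle)$ is a vanishing fraction of the weight of a support vector. So such nodes have $H_v(T)=o(\lambda_T+S(T))$. Pairing (8) with $\delta$, and dropping the nonnegative contributions of the support vectors, gives

$$\big(\eta|\Phi'(\hat w;\delta)|-o(1)\big)S(T)\le\big(\langle\hat w,\delta\rangle+o(1)\big)\lambda_T.\tag{10}$$

It remains to bound $\lambda_T$. Consider the iterations after the last $t\le T$ with $\lambda_t\le(1+\varepsilon)\log T$. The fetches among them have total length at most $\eta T\cdot T^{-(1+\varepsilon)(1-o(1))}=o(1)$. By (9), the skips among them decrease $\lambda_t$, apart from sampling error. Hence

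$$\lambda_T\le(1+\varepsilon)\log T+o(S(T))+O(1).$$

Insert this into (10), let $\varepsilon\to0$, and take the infimum over $\delta$. □

Let $\alpha^*=\min_{v,k}\langle\hat w,z_v^k\rangle$. The local margins of a support vector sum to 1, so $\alpha^*\le1/K$.

**Lemma 7** (Generic Data)**.** *For Lebesgue-almost every separable $(z_v)$ with fewer than $d$ support vectors, $\alpha^*\ne0$, and $\alpha^*<0$ implies $c^*=0$.*

*Proof.* Fix a candidate support set $\Sigma$ with $1\le|\Sigma|<d$, and let $Z$ have rows $z_v$ for $v\in\Sigma$. These rows are independent almost everywhere. When $\Sigma$ is the support set, $\hat w=Z^\top(ZZ^\top)^{-1}\mathbf1$.

With this formula, $\langle\hat w,z_v^k\rangle$ is a rational function of the data. It is not identically zero: take the rows of $Z$ to be distinct standard basis vectors, with $z_v$ equal to one of them in block $k$. So almost everywhere no local margin vanishes, and

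$$\xi:=\nabla\Phi(\hat w)=-\frac1{NK}\sum_v\Pi_vz_v,$$

where $\Pi_v$ projects onto the blocks in which $v$ has negative local margin. No $\Pi_v$ is the identity. If $\alpha^*<0$, some $\Pi_{v_0}$ is nonzero.

For fixed $\Sigma$ and $(\Pi_v)$, linear dependence of $\xi$ and the rows of $Z$ is a polynomial condition. We exhibit data for which it fails. Let $\mathbf e$ be a standard basis vector kept by $\Pi_{v_0}$, and let $\mathbf e'$ be one that it annihilates. Put $z_{v_0}=\mathbf e+\mathbf e'$ if $v_0\in\Sigma$, and $z_{v_0}=\mathbf e$ otherwise. Give the other nodes of $\Sigma$ distinct unused basis vectors, which is possible because $|\Sigma|<d$. Set all remaining $z_v$ to zero.

There are finitely many choices of $\Sigma$ and $(\Pi_v)$. So almost everywhere $\xi$ has a nonzero component $\xi_\perp$ orthogonal to the support vectors. The direction $\delta=-\xi_\perp$ is feasible, is orthogonal to $\hat w$, and has $\Phi'(\hat w;\delta)<0$. □

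### B. The Polynomial Budget and Deeper Models

The next argument does not need linearity. Let $q_v(w)$ and $q_v^k(w)$ be the label times the network output, on complete and on zero-padded features respectively. Assume that they are locally Lipschitz and positively homogeneous of degree $D\ge1$. This holds for a $D$-layer ReLU GCN without bias terms.

Use these functions in place of the inner products in $\mathcal L$, $\tilde{\mathcal L}$ and $\Phi$. Updates are full-batch, with any constant $\eta>0$, and use Clarke subgradients of the $q$'s. We use the identities $\partial q(aw)=a^{D-1}\partial q(w)$ for $a>0$, and $\langle g,w\rangle=Dq(w)$ for $g\in\partial q(w)$ [7]. We also use that $\partial q$ is locally bounded and has a closed graph.

**Theorem 8** (Homogeneous GNNs)**.** *Suppose that $\|w_t\|\to\infty$, $w_t/\|w_t\|\to w_\infty$ and $\gamma:=\min_vq_v(w_\infty)>0$. Let $\tilde\gamma=\min_{v,k}q_v^k(w_\infty)$.*

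*(a) If $\tilde\gamma>0$, then $S(T)\le T^{\tilde\gamma/\gamma+o(1)}$, unless $w_\infty$ is a nonnegative combination of subgradients at $w_\infty$ of those $q_v^k$ that attain $\tilde\gamma$. This exception is the first-order condition for maximizing the margin without fetching.*

*(b) If $\tilde\gamma<0$ and $D>2$, there are only finitely many skips. If $\tilde\gamma<0$ and $D=2$, the same holds unless the skip gradients are asymptotically parallel to $w_\infty$.*

*Proof.* (a) Put $\rho_t=\|w_t\|^D$. Let $\Gamma$ be the convex hull of the subgradients named in the statement. It is compact, and $\langle g,w_\infty\rangle=D\tilde\gamma$ for $g\in\Gamma$.

For large $t$, a fetch step has length at most $e^{-(\gamma-o(1))\rho_t}$ and has positive inner product with $w_t$. A skip step equals $\beta_t(g_t+o(1))$, with $g_t\in\Gamma$ and $\beta_t=e^{-(\tilde\gamma+o(1))\rho_t}$, because the other terms have exponentially smaller weights.

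So $\|w_t\|$ is eventually increasing, and each skip adds at least $e^{-(\tilde\gamma+o(1))\rho_t}$ to it. Since $\|w_T\|=\rho_T^{1/D}$, this gives $S(T)\le e^{(\tilde\gamma+o(1))\rho_T}$.

If the claimed bound fails, then $\gamma\rho_T\ge(1+2\varepsilon)\log T$ along a subsequence, for some $\varepsilon>0$. Let $t_0$ be the first time at which $\gamma\rho_t\ge(1+\varepsilon)\log T$. Then $t_0\to\infty$, and the fetches in $[t_0,T)$ have total length $o(1)$. Step lengths tend to zero, so $U=\|w_T\|-\|w_{t_0}\|$ is at least a constant fraction of $\|w_T\|$.

Let $B$ be the sum of $\beta_t$ over the skips in $[t_0,T)$. For some $g\in\Gamma$ depending on $T$,

$$U\,(w_\infty+o(1))=w_T-w_{t_0}=B\,(g+o(1))+o(1).$$

Pairing with $w_\infty$ gives $U/B\to D\tilde\gamma$. Hence $D\tilde\gamma\,w_\infty\in\Gamma$.

(b) A skip has the form $w_{t+1}=w_t-\eta\|w_t\|^{D-1}\xi_t$, where $\xi_t$ is bounded and $\langle\xi_t,w_\infty\rangle\to D\Phi(w_\infty)>0$. If $D>2$, any sufficiently late skip makes $\langle w_{t+1},w_\infty\rangle$ negative, contradicting convergence in direction. If $D=2$, then $w_{t+1}/\|w_t\|=w_\infty-\eta\xi_t+o(1)$. The component of $\xi_t$ orthogonal to $w_\infty$ must therefore tend to zero. □

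Returning to linear GCNs, we obtain the dichotomy stated in the abstract.

**Corollary 9** (Budget Dichotomy)**.** *Under Assumption 1, for almost every $(z_v)$ with fewer than $d$ support vectors, one of the following holds.*

*(a) $\alpha^*<0$, and a schedule is faithful if and only if $S(T)=o(\log T)$.*

*(b) $0<\alpha^*\le1/K$, and every regular schedule with exponent $\alpha\le\alpha^*$ is faithful. Unless never fetching is faithful, every faithful schedule has $S(T)\le T^{\alpha^*+o(1)}$.*

*Proof.* By Lemma 7, $\alpha^*\ne0$. Part (a) follows from that lemma and Theorem 6.

In case (b) every block separates. For $\alpha\le\alpha^*$, the vector $\hat w$ is feasible in Corollary 5 and is therefore optimal. Theorem 8(a) with $D=1$ gives the ceiling, since $\tilde\gamma/\gamma=\alpha^*$. In its exceptional case, $\hat w/\alpha^*$ satisfies the optimality conditions that define $\tilde u$, so never fetching is faithful. □

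**Remark 2.** In case (a), the bounded budget of [1] can be raised to $o(\log T)$ and no further. Theorem 8(b) shows that for deeper networks a finite budget can be unavoidable, because their skip gradients grow with the weights while the step size stays fixed.

**Remark 3.** The condition on support vectors is automatic when $N<d$, and it cannot be dropped. Take $d=K=2$, $z_1=(3,-2)/4$ and $z_2=(-1,2)/4$. On $C$ both coordinates are at least 4, and $\Phi(u)=(u_1+2u_2)/16$. Thus $F_0=\{\hat w\}=\{(4,4)\}$, and $F_0=\{\hat w\}$ persists under small perturbations of the data. Every regular schedule with $\alpha<1$ is then faithful.

## V. Impact on Test Accuracy

We finally show that an unfaithful schedule can lose all predictive power.

**Settings.** Let $K=2$, $N\ge2$ and $P=I$. For each node, draw independent uniform signs $y$ and $n$, and an independent vector $\zeta$ uniform on the sphere of radius $1/4$ in $\mathbb R^N$. The label is $y$. The features form two blocks of $N+1$ coordinates:

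$$x=\tfrac14\big(\,y+2n,\,0,\dots,0\ \big|\ -2n,\ \zeta\,\big).$$

The two leading coordinates sum to $y/4$, while the second block alone is independent of the label. We train on $N$ independent nodes with $0<\eta\le4$, and measure the error on a fresh node.

**Theorem 10** (Loss of Generalization)**.** *With probability at least $1-2^{1-N}$, the training set satisfies Assumption 1 and the following hold.*

*(a) If $S(T)=o(\log T)$, the test error is zero for all large $T$.*

*(b) If $S(T)/\log T\to c\in[c_1,\infty)$, or if the schedule is regular, the test error tends to $1/2$. Here $c_1$ is the constant of Theorem 2, which depends on the training set and on $\eta$.*

*(c) In all these cases, $\|\nabla\mathcal L(w_T)\|\le\mathcal L(w_T)=T^{-1+o(1)}$.*

*Proof.* With the stated probability, both values of $yn$ occur in the training set and the $\zeta_v$ are linearly independent. We have $\|x\|\le1$. Placing weight 4 on both leading coordinates gives margin 1, so $\|\hat w\|\le4\sqrt2$.

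(a) The coordinates containing $\zeta$ contribute at most $\sqrt2/4$ in absolute value to $y\langle\hat w,x\rangle$. The remainder depends only on $yn$, so the training constraints make it at least $1-\sqrt2/4$. Every test node therefore has $y\langle\hat w,x\rangle\ge1-\sqrt2/2>0$. Apply Theorem 2 with $c=0$.

(b) The first block is inseparable, because its signed leading coordinate takes both values $3/4$ and $-1/4$. The second block separates, because the $\zeta_v$ are linearly independent. By Corollary 5, $\bar u_\alpha=\tilde u$ for every $\alpha\in[0,1]$. Each point of $F_0$ has zero local margins in the first block, so $\tilde u$ is also the minimum-norm point of $F_0$.

Theorems 2 and 3 thus give $w_T/\log T\to\tilde u$. The score $\langle\tilde u,x\rangle$ is almost surely nonzero and is independent of $y$. By dominated convergence, the error tends to $1/2$.

(c) Both $\hat w$ and $\tilde u$ have margin exactly 1, and $\psi\le\ell$. □

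**Discussion.** Part (b) includes every fixed-period schedule that skips at all. The stationarity criterion is met in each case, with the same decay exponent of the loss as under full fetching.

## VI. Conclusion

For linear GCNs on separable data, we computed the limit of the rescaled weights under logarithmic and regular skipping schedules. For almost every such dataset with fewer support vectors than features, we also found the exact budget that preserves the full-fetch classifier. Unless fetching is unnecessary altogether, that budget is either $o(\log T)$ or at most $T^{1/K+o(1)}$, so a faithful schedule saves only a vanishing fraction of the fetches.

These results are asymptotic and concern the zero-padded update. They do not restrict a finite warm-up phase or methods that correct the biased gradient. The limits under mini-batch training, multiclass losses and nonlinear networks remain open.
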